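# Cheating Is Hard To Audit: Testing Whether Paired Responses Are Conditionally I.I.D.

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that use two responses per input to separate noise from ignorance assume that the responses are i.i.d. given a hidden context. The laws on $[d]\times[d]$ that arise this way are called *completely positive*. The number of pairs needed to test this property at distance $\varepsilon$ has, to our knowledge, remained open between the $\Omega(d/\varepsilon^2)$ bound of Bădescu and O'Donnell and the $O(d^2/\varepsilon^2)$ cost of learning the law. We close this gap up to one logarithm by proving a lower bound of $\Omega(d^2/(\varepsilon^2\log d))$, even for laws promised to be positive semidefinite. The proof builds on the observation of Johnson et al. that the gain from "cheating", or reading one response before predicting the other, is a variance of the hidden distribution. We also prove that $o(d^2)$ pairs suffice for every fixed $\varepsilon$, so the learning bound is not tight either. Both results extend to $t$ responses, with $d^t$ in place of $d^2$.

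## 1 Introduction

When two annotators label the same case, their answers are correlated. One explanation is that both saw evidence missing from our records and then answered independently. Johnson et al. (2024) showed that, under this explanation, the correlation measures what a calibrated model does not know about the case. But the annotators may instead have conferred, or reacted to each other's answers. Before reading correlation as ignorance, we would like to check that *some* hidden context makes the answers i.i.d.

With $d$ possible answers, we can do this by learning the entire table of pair probabilities from $O(d^2/\varepsilon^2)$ pairs. One might hope to do much better, since properties such as symmetry and independence of the table can be tested with polynomially fewer samples. Bădescu and O'Donnell (2020), who introduced the problem as a classical analogue of entanglement testing, proved that $\Omega(d/\varepsilon^2)$ pairs are needed. We know of no improvement to either bound.

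In this work, we show that the correct exponent of $d$ is two. The intuition is that cheating sets a budget. Its size reveals the total variance of the hidden response probabilities, and this variance must pay for their covariances. We arrange for order $d^2$ covariances to be paid for separately. A tester must then add up their absolute values, which is almost as hard as learning them. We make three contributions:

- We derive a family of inequalities that conditionally i.i.d. responses must satisfy, and use them to embed an $\ell_1$ norm in a law of pairs (Propositions 3.1 and 3.2).
- We prove that testing $t$ responses requires $\Omega_t(d^t/(\varepsilon^2\log d))$ samples for all sufficiently small $\varepsilon$. This is within a factor $O_t(\log d)$ of optimal (Theorem 3.3).
- We prove that $o(d^t)$ samples suffice for fixed $t$ and $\varepsilon$ (Theorem 4.1).

## 2 Calibrated Pair Predictions Are The Completely Positive Laws

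Let $\mathcal Y$ be a set of $d$ responses, and fix $t\ge2$.

**Definition 2.1.** A law $P$ on $\mathcal Y^t$ is **conditionally i.i.d.** if $P=\mathbb E[p^{\otimes t}]$ for some random distribution $p$ on $\mathcal Y$. We write $\mathcal M_t$ for the compact convex set of these laws.

The members of $\mathcal M_2$ are the completely positive matrices whose entries sum to one. A calibrated pair predictor always outputs such a matrix, since it averages $p\otimes p$ over the inputs it cannot distinguish. Conversely, each such matrix is a calibrated constant prediction when the input is $p$ itself. The central identity of Johnson et al. (2024) can be written as

$$
\operatorname{Cov}_P\big(f(Y_1),g(Y_2)\big)=\operatorname{Cov}\big(\langle p,f\rangle,\langle p,g\rangle\big)\qquad\text{for }f,g:\mathcal Y\to\mathbb R. \tag{1}
$$

They use the observable left side to learn about $p$. We will use it to prove that no suitable $p$ exists.

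**Definition 2.2.** Let $m_t(d,\varepsilon)$ be the least number of independent samples from an unknown law $P$ on $\mathcal Y^t$ with which a test can accept every $P\in\mathcal M_t$ and reject every $P$ with $\mathrm{TV}(P,\mathcal M_t)\ge\varepsilon$, each with probability at least $2/3$.

Learning $P$ to within $\varepsilon/3$ gives $m_t(d,\varepsilon)=O(d^t/\varepsilon^2)$. (Proofs of the results below are in Appendices A and B.)

## 3 Testing Is Almost As Hard As Learning

### 3.1 Cheating Must Pay For Every Hidden Correlation

Let $k=\lfloor d/(2t)\rfloor$. We identify $2tk$ of the responses with triples $(r,i,\sigma)$, consisting of a *role* $r\in[t]$, an *index* $i\in[k]$ and a *sign* $\sigma\in\{\pm1\}$. For a matrix $H\in\{\pm1\}^{k\times k}$, define a symmetric score by

$$
W_H\big((r,i,\sigma),(r',j,\sigma')\big)=
\begin{cases}
\sigma\sigma' & r=r'\in\{1,2\},\ i=j,\\
1 & r=r'\in\{1,2\},\ i\ne j,\\
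-H_{ij}\,\sigma\sigma' & (r,r')=(1,2).
\end{cases}
$$

The score is zero unless both responses have role 1 or 2.

**Proposition 3.1.** *For every $H$ and every distribution $p$ on $\mathcal Y$, we have $\mathbb E_{p\otimes p}[W_H]\ge0$.*

The first case of the score measures cheating on the sign. The second charges for any use of two indices by the same hidden context. The third collects the correlations between roles, with a separate choice of sign for each of the $k^2$ index pairs.

### 3.2 A Law Of Pairs Can Hide An $\ell_1$ Norm

For a *cell* $c\in[k]^t$ and biases $\theta=(\theta_1,\theta_2)$, set $\theta_r=0$ for $r>2$ and let

$$
p_{c,\theta}(r,i,\sigma)=\mathbf 1\{i=c_r\}\,\frac{1+\sigma\theta_r}{2t}.
$$

Define

$$
F_c(b,x)=(1-b)\,p_{c,0}^{\otimes t}+\sum_{\theta\in\{\pm1\}^2}\frac{b+x\theta_1\theta_2}{4}\,p_{c,\theta}^{\otimes t}. \tag{2}
$$

If $|x|\le b\le1$, this law belongs to $\mathcal M_t$, and its two biases have variance $b$ and covariance $x$.

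Put $\kappa=2^{-t}$. Since $p_{c,\theta}\le2p_{c,0}$, expression (2) is also a probability law whenever $0\le b\le\kappa$ and $|x|\le\kappa$. For a distribution $Q$ on $[k]^t\times\{\pm1\}$ and a *budget* $\tau\in[0,1]$, we can therefore define

$$
P_{Q,\tau}=\sum_{c,z}Q(c,z)\,F_c(\kappa\tau,\kappa z).
$$

This law is exchangeable, and one sample from $Q$ can be converted into one sample from $P_{Q,\tau}$. Write
$$Q_c=Q(c,+)+Q(c,-),\qquad D_c=Q(c,+)-Q(c,-).$$
A *line* is a set of $k$ cells that differ in only one coordinate.

**Proposition 3.2.** *Suppose that every $Q_c$ is positive.*

1. *$\mathrm{TV}(P_{Q,\tau},\mathcal M_t)\ge(2t)^{-t}\,(\|D\|_1-\tau)$.*
2. *If an array $u$ satisfies $|D_c|\le u_c\le4Q_c$ and has the same sum as $(\tau Q_c)$ on every line, then $P_{Q,\tau}\in\mathcal M_t$.*
3. *If $t=2$ and every line sum of $(\tau Q_c)$ is at least $\|D\|_{\rm op}$, then $P_{Q,\tau}$ is positive semidefinite.*

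For $t=2$, this has a direct reading through (1). Two responses with different roles reveal a cell $(i,j)$, so they measure the covariance in that cell. Two responses with the same role reveal only a row or a column, so they measure only an average variance. The hidden context can spend that variance in whichever cells need it.

**Theorem 3.3.** *For each $t\ge2$ there are $c_t>0$ and $d_t$ such that, for all $d\ge d_t$ and $0<\varepsilon\le(2t)^{-t}/400$,*

$$
m_t(d,\varepsilon)\ \ge\ c_t\,\frac{d^t}{\varepsilon^2\log d}.
$$

*This holds even if $P$ is promised to be exchangeable and, when $t=2$, positive semidefinite.*

Johnson et al. (2024) suggest building nonnegativity and symmetry into pair models and penalizing negative eigenvalues. The hard laws in Theorem 3.3 pass all three checks.

## 4 Testing Is Strictly Easier Than Learning

Could the logarithm in Theorem 3.3 simply be deleted? It cannot.

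**Theorem 4.1.** *For every fixed $t\ge2$ and $\varepsilon>0$, we have $m_t(d,\varepsilon)=o(d^t)$ as $d\to\infty$.*

A conditionally i.i.d. law is close to an average of $O(d^t)$ laws $\hat p^{\otimes t}$, each built from a bounded batch of responses. The difficulty is that the batches depend on the unknown law. We show that, after peeking at $o(d^t)$ bits, a fixed collection of $O(d^t)$ batches is enough. The fit of a fixed collection can then be estimated from few samples.

### 4.1 Once Peeking Stops Helping, A Fixed Collection Suffices

Consider finite probability spaces indexed by an infinite set of integers $n$. A **refinement** passes to an infinite subset of the indices and conditions the $n$th space on an event of probability $e^{-o(n)}$. An object is **fixed** if it depends on $n$ but not on the outcome. Constants depend on neither.

Finitely many refinements compose to a refinement. We can refine to fix any variable with $e^{o(n)}$ possible values. By Markov's inequality, we can also refine to bound a nonnegative variable by twice its previous mean.

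For weights $z$ on tuples, write $\partial z(v)=\sum_{e\ni v}z_e$. We identify a multiset with its vector of multiplicities.

**Lemma 4.2.** *Let $s$, $L$ and $\eta>0$ be constants, and let $V_1,\dots,V_s$ be fixed disjoint sets of size $O(n)$. Let $M$ be a random multiset of tuples in $V_1\times\dots\times V_s$ with $\partial M\le L$. After a refinement, there is a fixed set $K$ of $O(n)$ tuples such that, at every outcome, some $z\ge0$ supported on $K$ satisfies*
$$\|\partial z-\partial M\|_1\le\eta n.$$
*Every tuple of $K$ occurs in $M$ at some outcome of the original space.*

### 4.2 The Fit Of A Fixed Collection Can Be Estimated

Let $K$ be a collection of lists of length $s$ over a set $V$. Let $A_{ve}$ count the occurrences of $v$ in the list $e$. For a distribution $q$ on $V$, set $w_v=\min\{Nq_v,L\}$ and

$$
\Phi(q)=\min_{z\ge0}\|Az-w\|_1+\|Nq-w\|_1. \tag{3}
$$

**Lemma 4.3.** *Let $s,L,\eta,\lambda>0$ be constants. Suppose $|V|=O(n)$, $N=\Theta(n)$, and each element of $V$ lies in $O(1)$ lists. Then $\lceil\lambda n\rceil$ samples from $q$ suffice to estimate $\Phi(q)$ within $\eta N$, with failure probability $e^{-\Omega(n)}$ uniformly in $q$.*

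## 5 Related Work

**Testing complete positivity.** The closest work is that of Bădescu and O'Donnell (2020). Theorem 3.3 improves their classical lower bound by a factor of order $d/\log d$. Proposition 3.1 is an instance of the characterization of copositive $\pm1$ matrices by Haynsworth and Hoffman (1969). We give a direct proof.

**Repeated responses.** Identity (1) and its interpretation as cheating come from Johnson et al. (2024). Ahdritz et al. (2025) develop calibration with more than two responses, and Ciosek et al. (2026) study the estimation of second-order calibration error. Garg et al. (2023) and De Palma et al. (2025) use repeated draws to test the average of heterogeneous sources. These works assume the conditional independence that we test.

**Estimating $\ell_1$ norms.** Lower bounds from priors with matching moments appear in Lepski et al. (1999) and Cai and Low (2011). The rate $n/(\varepsilon^2\log n)$ for $\ell_1$ distances on $n$ points is due to Valiant and Valiant (2011) and Jiao et al. (2018). We follow this method, with explicit priors because we need control of every line.

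**Conditioning and sparsification.** Our use of empirical distributions of batches follows Diaconis and Freedman (1980). Conditioning until further observations stop helping is the idea behind correlation rounding (Barak et al., 2011; Brandão and Harrow, 2013). Separating frequent pairs from rare ones is familiar from stochastic matching (Behnezhad et al., 2020), and local approximation of sparse linear programs from Kuhn et al. (2006).

## 6 Discussion

We have determined the sample complexity of testing complete positivity up to a factor $O(\log d)$, uniformly over small $\varepsilon$. Over a large response space, it is therefore expensive to verify from the responses alone that they are conditionally i.i.d. It is better to ensure this when the data are collected.

The exact saving over learning remains open. For fixed small $\varepsilon$ it is unbounded and at most logarithmic. Our proof of Theorem 4.1 gives neither a rate nor an efficient algorithm. We also do not address the quantum problem of Bădescu and O'Donnell.

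## Appendix A: Proofs For The Lower Bound

### A.1 The Cheating Inequality And The Embedding

**Proof of Proposition 3.1.** Let $\alpha_i=p(1,i,+)-p(1,i,-)$, and define $\gamma_j$ in the same way for role 2. The total probability of role 1 and index $i$ is at least $|\alpha_i|$. Hence pairs with roles $(1,1)$ contribute at least
$$\sum_i\alpha_i^2+\sum_{i\ne j}|\alpha_i||\alpha_j|=\|\alpha\|_1^2.$$
Likewise, roles $(2,2)$ contribute at least $\|\gamma\|_1^2$. Mixed roles contribute $-2\alpha^\top H\gamma\ge-2\|\alpha\|_1\|\gamma\|_1$. The total is at least $(\|\alpha\|_1-\|\gamma\|_1)^2\ge0$. ∎

**Proof of Proposition 3.2.** Since $F_c$ is affine,
$$P_{Q,\tau}=\sum_cQ_c\,F_c(\kappa\tau,\kappa D_c/Q_c).$$

*Part 1.* Define $W(y_1,\dots,y_t)$ to be zero unless $y_r$ has role $r$ for every $r\ge3$. In that case, let $i_3,\dots,i_t$ be their indices and set $W=W_H(y_1,y_2)$, where $H_{ij}=\operatorname{sign}D_{(i,j,i_3,\dots,i_t)}$ and $\operatorname{sign}0=1$. Applying Proposition 3.1 conditionally on $p$ and $y_3,\dots,y_t$ shows that $W$ has nonnegative mean under every law in $\mathcal M_t$.

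Under $F_c(b,x)$, each pattern of roles has probability $t^{-t}$. The product of the first two signs has mean $b$ for roles $(1,1)$ and $(2,2)$, and mean $x$ for roles $(1,2)$ and $(2,1)$. Thus $W$ has mean $2t^{-t}(b-x\operatorname{sign}D_c)$, and
$$\mathbb E_{P_{Q,\tau}}[W]=2(2t)^{-t}(\tau-\|D\|_1).$$
The claim follows because $|W|\le1$.

*Part 2.* The law $\sum_cQ_cF_c(\kappa u_c/Q_c,\kappa D_c/Q_c)$ belongs to $\mathcal M_t$, since $4\kappa\le1$. It differs from $P_{Q,\tau}$ by
$$\kappa\sum_c(u_c-\tau Q_c)\,G_c,\qquad G_c=\frac14\sum_{\theta\in\{\pm1\}^2}p_{c,\theta}^{\otimes t}-p_{c,0}^{\otimes t}.$$
At a tuple containing every role once, $p_{c,\theta}^{\otimes t}$ is multi-affine in $\theta$, so $G_c$ vanishes. At a tuple missing role $r$, the value of $G_c$ does not depend on $c_r$, so the sum vanishes line by line. The two laws are therefore equal.

*Part 3.* Write a function on responses as $f(r,i,\sigma)=g_r(i)+\sigma h_r(i)$. Expanding (2) gives
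$$
4f^\top P_{Q,\tau}f=\sum_{i,j}Q_{ij}\Big[(g_1(i)+g_2(j))^2+\kappa\tau\big(h_1(i)^2+h_2(j)^2\big)\Big]+2\kappa\,h_1^\top Dh_2.
$$
This is at least $\kappa\|D\|_{\rm op}(\|h_1\|_2-\|h_2\|_2)^2\ge0$. ∎

### A.2 Two Priors That Samples Cannot Separate

**Lemma A.1.** *For every integer $L\ge2$ there are symmetric random variables $U^0,U^1\in[-1,1]$ with equal moments through order $2L$, such that*
$$\mathbb E(U^h)^2\le\frac3{2L^2},\qquad \mathbb E|U^1|-\mathbb E|U^0|\ge\frac1{80L}.$$

*Proof.* Write $\langle\cdot\rangle$ for the uniform average over $\phi\in[0,2\pi)$. Let
$$f(\phi)=\frac{\sin^2(L\phi/2)}{\sin^2(\phi/2)}=\sum_{|l|<L}(L-|l|)e^{il\phi}.$$
Then $\langle f\rangle=L$ and $\langle f^2\rangle=(2L^3+L)/3$. The Jackson kernel $J=f^2/\langle f^2\rangle$ has degree $2L-2$ and nonnegative Fourier coefficients $\hat J_l$, which sum to $J(0)\ge L$.

The function $J(\phi)\cos(3L\phi)$ is orthogonal to all trigonometric polynomials of degree at most $L$. In particular, $J(\phi)\big(1+(-1)^h\cos(3L\phi)\big)$ is a probability density relative to the uniform law. Draw $\phi$ from it, and let $U^h$ be $\sin(\phi/2)$ times an independent uniform sign.

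Odd moments vanish. Even moments agree through order $2L$, because $\sin^{2l}(\phi/2)$ has degree $l$. Since $f(\phi)\sin^2(\phi/2)\le1$, the second moment is at most $\langle f\rangle/\langle f^2\rangle\le3/(2L^2)$.

Finally, the $l$th Fourier coefficient of $|\sin(\phi/2)|$ is $2/(\pi(1-4l^2))$. Hence
$$
\mathbb E|U^1|-\mathbb E|U^0|=\frac4\pi\sum_l\frac{\hat J_l}{4(3L+l)^2-1}\ge\frac4\pi\cdot\frac L{100L^2}\ge\frac1{80L}.\qquad∎
$$

**Lemma A.2.** *Let $X^0,X^1\in[-A,A]$ have equal moments through order $2L$. Let $\Pi(x)$ be the law of two independent Poisson variables with means $\lambda(1+x)^2$ and $\lambda(1-x)^2$. Then*
$$\mathrm{TV}\big(\mathbb E\,\Pi(X^0),\mathbb E\,\Pi(X^1)\big)\le e^{16\lambda A^2}4^{-L}.$$

*Proof.* For complex $\mu$, we have $\sum_j|e^{-\mu}\mu^j/j!|=e^{|\mu|-\operatorname{Re}\mu}$. Thus the entries of $\Pi(x)$ extend to entire functions with $\|\Pi(x)\|_1=e^{4\lambda(\operatorname{Im}x)^2}$.

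Cauchy's formula on $|x|=2A$ bounds the $\ell_1$ norm of the $l$th Taylor coefficient by $e^{16\lambda A^2}(2A)^{-l}$. The terms with $l\le2L$ have equal expectations under the two priors. On $[-A,A]$, the other terms have total norm at most $e^{16\lambda A^2}4^{-L}$. ∎

### A.3 Proof Of Theorem 3.3

All $o(1)$ terms below tend to zero as $k\to\infty$, uniformly in $\varepsilon$. Set
$$
a=320(2t)^t\varepsilon\le0.8,\qquad L=\lceil(t+1)\ln k\rceil,\qquad A=aL,\qquad\lambda=\frac1{50a^2L}.
$$
Under hypothesis $h\in\{0,1\}$, let the variables $X_c$, for $c\in[k]^t$, be independent copies of $AU^h$. Define
$$Q(c,\pm)=\frac{(1\pm X_c)^2}{2Z},\qquad Z=\sum_c(1+X_c^2).$$
Then $Q_c=(1+X_c^2)/Z$ and $D_c=2X_c/Z$.

Both hypotheses have the same value of $v=1+\mathbb EX_c^2$, and $v\in[1,2]$. Let $\mu_h=2A\,\mathbb E|U^h|$, so that $\mu_h\le v$. Put
$$\tau=\frac{\mu_0+\mu_1}{2v},\qquad\rho=\frac{\mu_1-\mu_0}2.$$
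Lemma A.1 gives $a/80\le\rho\le1$ and $a/160\le\tau\le1$.

The variables
$$R_c=Z(\tau Q_c-|D_c|)=\tau(1+X_c^2)-2|X_c|$$
are independent, have mean $(-1)^h\rho$, and lie in an interval of length at most $3aL^2$. Apply Hoeffding's inequality to each of the $tk^{t-1}$ lines. With probability $1-o(1)$, every line average of $R$ is within $2^{-t}\rho$ of its mean. By Chebyshev's inequality, $Z\le3k^t$ also holds with probability $1-o(1)$. The next two paragraphs assume these events.

*Under hypothesis 1, the law is far.* We have
$$\|D\|_1-\tau=-\frac1Z\sum_cR_c\ge\frac\rho4\ge\frac a{320}.$$
Proposition 3.2(1) gives $\mathrm{TV}(P_{Q,\tau},\mathcal M_t)\ge\varepsilon$.

*Under hypothesis 0, the law is conditionally i.i.d.* Let $E_r$ average an array over its $r$th coordinate, and put
$$
\tilde R=R-\prod_{r=1}^t(I-E_r)R=\sum_{\varnothing\ne S\subseteq[t]}(-1)^{|S|+1}\Big(\prod_{r\in S}E_r\Big)R.
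$$
The first expression shows that $\tilde R$ and $R$ have equal line sums. In the second, the signs sum to one and each of the $2^t-1$ averages is within $2^{-t}\rho$ of $\rho$. Hence $0\le\tilde R_c\le2\rho\le2$.

The array $u_c=|D_c|+\tilde R_c/Z$ therefore satisfies $|D_c|\le u_c\le3Q_c$ and has the line sums of $(\tau Q_c)$. Proposition 3.2(2) applies.

*The promise holds when $t=2$.* Independence and symmetry give $\mathbb E\operatorname{tr}\big((XX^\top)^2\big)\le2k^3A^4$. Thus $\|X\|_{\rm op}\le ak/320$ except with probability $O(L^4/k)$. In that case $\|D\|_{\rm op}\le\tau k/Z$, and Proposition 3.2(3) applies under either hypothesis.

*The hypotheses are indistinguishable.* Observe independent Poisson counts with means $\lambda(1\pm X_c)^2$. By Lemma A.2, the two laws of the entire array of counts are at total variation distance at most
$$k^te^{0.32L}4^{-L}\le k^te^{-L}\le1/k.$$
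Given $X$, the total count has mean $2\lambda Z\ge2\lambda k^t$, so it is at least $\lambda k^t$ with probability $1-o(1)$. Given $X$ and the total, the observations in random order are i.i.d. from $Q$. We can convert them into samples from $P_{Q,\tau}$ without knowing $h$.

A tester using at most $\lambda k^t$ samples would thus separate the hypotheses with advantage $1/3-o(1)$, which is impossible for large $k$. Finally, $\lambda k^t=\Omega_t(d^t/(\varepsilon^2\log d))$. ∎

## Appendix B: Proofs For The Upper Bound

### B.1 Proof Of Lemma 4.2

We use induction on $s$. If $s=1$, take $K$ to be all tuples that can occur, and take $z=M$.

Let $s\ge2$, assume $L\ge1$, and suppose $V=\bigcup_rV_r$ has size at most $Cn$. We use constants $\gamma,\xi\in(0,1)$. They are specified at the end of Step 4 and depend only on $s,L,C,\eta$.

**Step 1: Set aside the predictable pairs.** Call $\rho$ *achievable* if, after some refinement, there is a fixed set $G$ of $O(n)$ vertex pairs such that at every outcome at least $\rho n$ tuples of $M$ contain a pair from $G$. The supremum $\rho^*$ of the achievable values lies in $[0,CL]$. Refine and choose $G$ to achieve a value greater than $\rho^*-\xi$. Let $M'$ consist of the tuples of $M$ containing no pair from $G$.

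After any further refinement, and for any fixed set $G'$ of $O(n)$ pairs,
$$
\mathbb E\,\#\{e\in M':e\text{ contains a pair from }G'\}\le(\xi+o(1))n. \tag{4}
$$
Indeed, the probability that this count exceeds $\xi n$ must tend to zero. Otherwise we could condition on that event along a subsequence, and $G\cup G'$ would achieve more than $\rho^*$.

**Step 2: Exhaust the gain from peeking.** Put $a=\partial M'$. Let $\beta^*$ be the supremum of $\limsup\|\mathbb Ea\|_2^2/n$ over further refinements. Refine so that $\bar a=\mathbb Ea$ satisfies $\|\bar a\|_2^2>(\beta^*-\xi)n$. Then every random variable $\Psi$ with $e^{o(n)}$ values satisfies
$$
\mathbb E\big\|\mathbb E[a\mid\Psi]-\bar a\big\|_2^2\le(\xi+o(1))n. \tag{5}
$$
To see this, suppose $\Psi$ has $J$ values. Those with probability below $1/(nJ)$ contribute $O(1)$ to $\mathbb E\|\mathbb E[a\mid\Psi]\|_2^2$. Conditioning on the value that maximizes this norm among the others is a refinement. Hence $\mathbb E\|\mathbb E[a\mid\Psi]\|_2^2\le(\beta^*+o(1))n$. Subtracting $\|\bar a\|_2^2$ proves (5).

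**Step 3: Define the weights.** Let $x=\mathbb EM'$, so that $\partial x=\bar a$. The *weight of a pair* is the total $x$-weight of the tuples containing it. For each constant $\tau>0$, only $O(n)$ pairs have weight above $\tau$. By (4), we can choose $\tau_n\to0$ so slowly that, for large $n$, the tuples containing a pair of weight above $\tau_n$ have total weight at most $2\xi n$.

Delete these tuples from $x$, along with all tuples containing a vertex with $\bar a_v<\gamma$. Call the result $x'$. The deleted weight is at most $(2\xi+\gamma C)n$.

Let $b_v=a_v/\bar a_v$ if $\bar a_v\ge\gamma$, and $b_v=0$ otherwise. Then $0\le b_v\le B:=L/\gamma$. Define
$$
z_e=x'_e\prod_{v\in e}b_v,\qquad Z_v=\sum_{e\ni v}x'_e\Big(\prod_{u\in e\setminus\{v\}}b_u-1\Big).
$$
We have
$$\partial z(v)-a_v=b_vZ_v-\big(a_v-b_v\,\partial x'(v)\big).$$
The last bracket is nonnegative and has mean $\bar a_v-\partial x'(v)$. Therefore
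$$
\mathbb E\|\partial z-a\|_1\le B\sum_v\mathbb E|Z_v|+s(2\xi+\gamma C)n. \tag{6}
$$

**Step 4: A large error would make peeking useful.** Give each vertex the label $(a_v,\operatorname{sign}Z_v)$, which has a bounded number of possible values. Write $|Z_v|=Z_v\operatorname{sign}Z_v$ and telescope each product. This expresses $\sum_v|Z_v|$ as a sum of $s(s-1)$ terms of the form
$$\sum_ex'_e\,(b_{e_r}-1)\,g_e.$$
Here $r$ is a position, $|g_e|\le B^s$, and $g_e$ is determined by the labels of the vertices in $e\setminus\{e_r\}$.

Consider one such term. It equals $\langle a-\bar a,Y\rangle$, where
$$Y_u=\frac1{\bar a_u}\sum_{e\ni u}x'_eg_e$$
for $u\in V_r$ with $\bar a_u\ge\gamma$, and $Y_u=0$ otherwise. Note that $|Y_u|\le B^s$.

Choose $S\subseteq V$ by including each vertex independently with probability $\delta_n=\tau_n^{1/(4s)}$. Form $\hat Y_u$ by keeping only the summands with $e\setminus\{u\}\subseteq S$ and multiplying by $\delta_n^{-(s-1)}$. This is unbiased for $Y_u$ over the choice of $S$.

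Two summands are independent unless their tuples share a vertex besides $u$. For a given $e$ in the support of $x'$, the tuples that overlap it in this way have total weight at most $s\tau_n$. Thus
$$\operatorname{Var}_S\hat Y_u\le\delta_n^{-2s}B^{2s}s\tau_n/\gamma=o(1).$$
By Markov's inequality, there is a fixed $S$ with $|S|=o(n)$ and $\mathbb E\|\hat Y-Y\|_2^2=o(n)$. Clipping the entries of $\hat Y$ to $[-B^s,B^s]$ preserves this bound.

The labels on $S$ form a variable $\Psi$ with $e^{o(n)}$ values, and $\Psi$ determines $\hat Y$. By (5) and Cauchy–Schwarz,
$$
\mathbb E\langle a-\bar a,Y\rangle=\mathbb E\big\langle\mathbb E[a\mid\Psi]-\bar a,\hat Y\big\rangle+o(n)\le B^s\sqrt{C\xi}\,n+o(n).
$$
Substituting into (6) gives
$$
\mathbb E\|\partial z-a\|_1\le\Big(s^2B^{s+1}\sqrt{C\xi}+s(2\xi+\gamma C)+o(1)\Big)n.
$$
Choosing first $\gamma$ and then $\xi$ small makes this at most $\eta n/8$ for large $n$.

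**Step 5: Keep only $O(n)$ tuples.** If $x'=0$, take $z'=0$. Otherwise draw $T$ tuples independently from $x'/\|x'\|_1$. Give each draw $e$ the weight $(\|x'\|_1/T)\prod_{v\in e}b_v$, and call the resulting weights $z'$.

At each outcome, $\partial z'(v)$ is unbiased for $\partial z(v)$, with variance at most $B^{2s}CL^2n/T$. Taking $T$ to be a large constant multiple of $n$ gives $\mathbb E\|\partial z'-\partial z\|_1\le\eta n/8$. Fix a draw for which $\mathbb E\|\partial z'-a\|_1\le\eta n/4$. Then refine so that $\|\partial z'-\partial M'\|_1\le\eta n/2$ at every outcome.

**Step 6: Apply induction to the predictable pairs.** Assign each tuple of $M\setminus M'$ to the first positions $r<r'$ at which it contains a pair from $G$. This gives at most $s^2$ multisets.

For each of them, replace $V_r$ and $V_{r'}$ by the single vertex class $G\cap(V_r\times V_{r'})$, which has size $O(n)$. The tuples now have length $s-1$, and each vertex still lies in at most $L$ of them. Apply the induction hypothesis to these multisets in turn, with tolerance $\eta/(4s^2)$.

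Undoing a merger at most doubles the error, and conclusions that hold at every outcome survive later refinements. Adding all the resulting weights to $z'$ proves the lemma. ∎

### B.2 Proof Of Lemma 4.3

We may restrict the minimum in (3) to $z\in[0,L]^K$, since reducing a larger coordinate to $L$ cannot increase the error. Replace the absolute value in this minimum by $\psi(u)=\sqrt{u^2+\delta^2}$, for a small constant $\delta$. This changes the minimum by at most $\delta|V|$.

The matrix $A$ has bounded row and column sums, so the new convex objective has a $\beta$-Lipschitz gradient with $\beta=O(1)$. Projected gradient descent from zero with step $1/\beta$ has error at most $\beta\|z^*\|_2^2/(2T)$ after $T$ steps, where $z^*$ is a minimizer (Beck and Teboulle, 2009, Theorem 3.1). Here this is $O(n/T)$. Hence, for suitable constants $\delta$ and $T$, the value $\Phi(q)$ is within $\eta N/4$ of
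$$
N+\sum_vg_v(w),\qquad g_v(w)=\psi\big((Az^{(T)})_v-w_v\big)-w_v.
$$

Each descent step passes information only between intersecting lists. So each $g_v$ depends on $O(1)$ coordinates of $w$, and each coordinate affects $O(1)$ of the functions. The functions are also uniformly bounded and uniformly Lipschitz. Multivariate Bernstein approximation replaces them by polynomials in the same coordinates, with bounded degrees and coefficients, at a further total error of at most $\eta N/4$.

Choose a constant $\nu>0$ with $\nu N\le\lambda n/2$, and use $\mathrm{Poi}(\nu N)$ samples. This exceeds the budget with probability $e^{-\Omega(n)}$. The counts $C_v$ are independent with laws $\mathrm{Poi}(\nu Nq_v)$.

The functions $x^le^{-\nu x}$, for $l\ge0$, span a dense subspace of $C_0([0,\infty))$. Indeed, if a finite signed measure annihilates them, then all derivatives of its Laplace transform vanish at $\nu$, so the measure is zero. Apply this to the function $\min\{x,L\}^j-L^j$. For every $j$ and every $\delta'>0$, we obtain a bounded function $\varphi_j$ with
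$$
\sup_{x\ge0}\big|\mathbb E\,\varphi_j(\mathrm{Poi}(\nu x))-\min\{x,L\}^j\big|\le\delta'.
$$

In each monomial, replace $w_v^j$ by $\varphi_j(C_v)$. By independence, this adds bias at most $\eta N/4$ when $\delta'$ is a small enough constant. Changing one count changes the resulting statistic by $O(1)$. McDiarmid's inequality shows that it is within $\eta N/4$ of its mean except with probability $e^{-\Omega(n)}$. ∎

### B.3 Proof Of Theorem 4.1

Put $n=d^t$ and $\eta=\varepsilon/10$. Suppose that, for some $\lambda>0$ and infinitely many $d$, no test succeeds with $m=\lceil\lambda n\rceil$ samples.

**Couple two instances.** By the minimax theorem, there are finitely supported priors on $\mathcal M_t$ and on the $\varepsilon$-far laws whose $m$-sample mixtures are at total variation distance below $2/3$. A maximal coupling gives a finite probability space carrying a law $P^0\in\mathcal M_t$, an $\varepsilon$-far law $P^1$, and datasets $\mathbf Y^0,\mathbf Y^1$. Given $P^h$, the dataset $\mathbf Y^h$ is i.i.d. from $P^h$, and $\Pr[\mathbf Y^0=\mathbf Y^1]>1/3$. Our first refinement conditions on $\mathbf Y^0=\mathbf Y^1$.

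**Represent $P^0$ by batches.** Let $\ell=\lceil t^2/\eta\rceil$ and $s=\ell^t$. To a batch $\omega\in\mathcal Y^\ell$, associate the list of the $s$ points $(\omega_{j_1},\dots,\omega_{j_t})$, for $j\in[\ell]^t$. Its count vector is $s\,\hat p_\omega^{\otimes t}$, where $\hat p_\omega$ is the empirical distribution of the batch.

Write $P^0=\mathbb E[p^{\otimes t}]$, draw $p$, and then draw $\omega$ from $p^{\otimes\ell}$. Since $t$ random positions collide with probability at most $t^2/(2\ell)$, we have $\|\mathbb E\hat p_\omega^{\otimes t}-P^0\|_1\le\eta$. An average of $J=\lceil n/\eta^2\rceil$ independent copies has expected $\ell_1$ deviation at most $\sqrt{n/J}\le\eta$ from its mean.

For each value of $P^0$, we can thus choose a multiset $M$ of $J$ lists whose total count vector $a$ satisfies
$$\|a-NP^0\|_1\le2\eta N,\qquad N=Js=\Theta(n).$$

**Bound the counts.** Pass to a subsequence on which $\mathbb E\sum_v\min\{a_v,L\}/N$ converges for every integer $L$. The limits increase with $L$ and are at most one. We can therefore choose a constant integer $L\ge1$, and a sequence $L_n\to\infty$ growing slowly enough, such that
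$$
\mathbb E\sum_v\big(\min\{a_v,L_n\}-\min\{a_v,L\}\big)\le\frac{\eta N}{2s}.
$$
Refine so that this sum is always at most $\eta N/s$.

At most $N/L_n=o(n)$ points have $a_v>L_n$, and their counts sum to at most $N$. These points and counts have $e^{o(n)}$ possible values, so we refine to fix them. Split each such point into $a_v$ copies, giving each occurrence in $M$ its own copy. Divide its probability under $P^h$ equally among the copies. This gives laws $q^h$ on a fixed set $V$ of size $O(n)$.

Deleting at most $\eta N/s$ lists now leaves a count vector $a'$ with
$$a'\le L,\qquad\|a'-Nq^0\|_1\le3\eta N.$$

**Fix a sparse collection.** Apply Lemma 4.2 to the remaining lists, with $V_r=V\times\{r\}$. After a refinement, we obtain a fixed collection $K$ of $O(n)$ lists such that, at every outcome, some $z\ge0$ has $\|Az-a'\|_1\le\eta N/s$.

At most $s|K|/\Delta$ elements of $V$ lie in more than $\Delta$ lists of $K$. The lists through these elements have total $z$-weight at most $Ls|K|/\Delta+\eta N/s$. Delete those lists. For a large constant $\Delta$, the remaining collection has bounded degree and satisfies $\|Az-a'\|_1\le3\eta N$. Define $\Phi$ by (3) for this collection.

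**Separate the instances.** For $q=q^0$, each $w_v$ lies between $a'_v$ and $Nq^0_v$. Therefore
$$\Phi(q^0)\le\|Az-a'\|_1+\|a'-Nq^0\|_1\le6\eta N.$$

On the other hand, for any $z\ge0$, merging the copies turns $Az/N$ into $cP'$ for some $c\ge0$ and $P'\in\mathcal M_t$. Since $|1-c|\le\|cP'-P^1\|_1$, we have
$$\|cP'-P^1\|_1\ge\mathrm{TV}(P',P^1)\ge\varepsilon.$$
Merging cannot increase $\ell_1$ distance, so $\Phi(q^1)\ge\varepsilon N=10\eta N$.

Send each sample to a uniformly random copy of its point, and apply the estimator of Lemma 4.3. Use the same independent random coins for both datasets. This procedure is fixed, so on the *original* probability space it estimates both $\Phi(q^0)$ and $\Phi(q^1)$ within $\eta N$, except with probability $e^{-\Omega(n)}$.

Our refinements together condition on an event of probability $e^{-o(n)}$. For large $n$, this event must therefore contain an outcome at which both estimates are accurate. At that outcome the datasets are equal, so the estimates are equal, although their targets differ by at least $4\eta N$. This is a contradiction. ∎
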